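# Sharp Thresholds in the Degree of Similarity for Removing Gaussian and Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Hu, Li and Liu for non-local means assume that one knows which patches are similar. We first determine how large the degree of similarity must be for their rate to be attainable without this knowledge. Consider an $L\times L$ image with $d\times d$ patches and harmonic degree of similarity at least $1/K$, corrupted by Gaussian noise or by its mixture with impulse noise. The minimax mean squared error has order $L^{-2}$ if $K\le d$, order $L^{-1}$ if $d<K\le d^2$, and order $1$ if $K>d^2$. We find the corresponding thresholds for every patch shape in every dimension. We then obtain exact asymptotic constants for large square patches.

## 1. Introduction

Small details of an image tend to recur, and a filter that recognizes the repetitions can average the noise away. However, the repetitions must be recognized from the noisy image. In this paper we determine what this recognition costs.

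We represent a scene by a function $u:\mathbb Z^q\to[0,255]$, observed on $I=\{0,\dots,L-1\}^q$. Ordinary images have $q=2$. Gaussian noise of standard deviation $\sigma>0$ is added, and then each pixel is replaced by a uniform impulse with probability $p\in[0,1)$. Thus the noisy values $v(i)$, $i\in I$, are independent with densities $f_{u(i)}$, where
$$
f_t(y)=\frac{1-p}{\sqrt{2\pi}\,\sigma}e^{-(y-t)^2/(2\sigma^2)}+\frac p{255}\mathbf 1_{[0,255]}(y).
$$
The parameters $\sigma$ and $p$ are fixed and known.

The non-local means filter (NL-means) was introduced in [3], and a similarity principle explaining it was given in [15]. Hu, Li and Liu [10] showed that, under Gaussian noise, a weighted mean over the set $I_i$ of pixels similar to $i$ converges at the rate $|I_i|^{-1/2}$. They also introduced a degree of similarity and observed that restoration tends to improve with it. Since $I_i$ depends on the unknown image, their rate is an oracle rate. This suggests the following question.

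*How large must the degree of similarity be for some filter to attain this rate without knowing $I_i$, and what is the best rate otherwise?*

Minimax analyses of NL-means treat Hölder images [11], as well as cartoons, thin features and periodic patterns [1]. Bounds of Cramér–Rao type in terms of patch redundancy appear in [4]. Sequences satisfying an unknown linear recurrence can be estimated at the parametric rate up to logarithmic factors [17]. These results do not locate the degree of similarity at which the oracle rate is lost.

The closest structural results come from symbolic dynamics. A scene with at most $d$ different $d\times d$ patches is doubly periodic, by the Morse–Hedlund argument (see [13]). With at most $d^2$ patches, it has zero entropy and large squares are determined by their borders [6, Lemma 2.15]. It also satisfies a linear recurrence [12, Lemma 5], an observation on which we build. We do not use Nivat's periodicity conjecture.

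We answer the question for every patch shape and every dimension, with matching upper and lower bounds and no logarithmic loss. The thresholds are the sizes of the smallest lattice projections of the patch. For large square patches we also find leading constants, which measure the exact effect of the impulses.

Section 2 states and proves the two main theorems. Section 3 describes a means filter that attains the optimal rate and tolerates approximate similarity. Section 4 concludes.

## 2. Minimax Theorems for Self-Similar Images

### 2.1. Degree of Similarity

A patch shape is a finite set $\mathcal N\subset\mathbb Z^q$ containing $0$. The patch at $i$ is $u(\mathcal N_i)=(u(i+b))_{b\in\mathcal N}$. In [10], two noisy patches are called similar when they have the same law, which happens exactly when the clean patches are equal. Put
$$
I_i=\{j\in I:u(\mathcal N_j)=u(\mathcal N_i)\},\qquad DS_i=|I_i|/|I|.
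$$
This is the noise-free counterpart of the degree of similarity in [10], with the whole image as search window.

The arithmetic mean of the $DS_i$ cannot guarantee consistency. If $u$ is constant on a band occupying a fraction $\beta<1$ of $I$, this mean is at least $\beta^2-o(1)$, while the rest of $u$ is arbitrary. The harmonic mean is better suited, because
$$
\frac1{|I|}\sum_{i\in I}\frac1{DS_i}=\sum_{i\in I}\frac1{|I_i|}=\#\{u(\mathcal N_i):i\in I\}.
$$
If this number is $K$ and $p=0$, averaging $v$ over the sets $I_i$ gives mean squared error exactly $\sigma^2K/|I|$.

**Definition 1.** Let $\mathcal U_K$ be the set of scenes whose harmonic degree of similarity is at least $1/K$ on every cube of $\mathbb Z^q$. Equivalently, these scenes have at most $K$ different patches. The minimax risk is
$$
R_L(K)=\inf_{\hat u}\sup_{u\in\mathcal U_K}\frac1{|I|}\,\mathbb E\|\hat u-u\|^2,
$$
where $\hat u$ ranges over all measurable functions of $v$ and $\|\cdot\|$ is the Euclidean norm on $I$.

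### 2.2. Minimax Theorems

**Definition 2.** For $1\le k\le q$, let
$$
w_k=\min\{|\pi(\mathcal N)|:\ \pi:\mathbb Z^q\to\mathbb Z^k\text{ a surjective homomorphism}\}.
$$
Set $w_0=0$ and $w_{q+1}=\infty$.

These numbers are nondecreasing, and $w_q=|\mathcal N|$. For a cube of side $d$ we have $w_k=d^k$. Indeed, every $\pi$ is injective on the span of some $k$ coordinate vectors, and a coordinate projection gives equality.

**Theorem 1.** *Let $K\ge1$ be an integer and let $k$ satisfy $w_k<K\le w_{k+1}$. There are constants $c,C>0$, independent of $L$, such that*
$$
cL^{k-q}\le R_L(K)\le CL^{k-q}.
$$
*In particular, for $d\times d$ patches in the plane,*
$$
R_L(K)\asymp\begin{cases}L^{-2},&K\le d,\\ L^{-1},&d<K\le d^2,\\ 1,&K>d^2.\end{cases}
$$

Thus for square patches the oracle rate is attainable exactly when $K\le d$, and consistency is possible exactly when $K\le d^2$. The loss is not caused by rare or unknown patches. The scenes in our lower bound for $k\ge1$ share one known set of patches, and they satisfy $|I_i|\asymp|I|$ at every pixel.

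The shape of the patch matters as well. If a planar shape has $n$ pixels and no two of the segments joining them are parallel, then $w_1=n-1$. With 81 pixels, the oracle rate therefore holds up to $K=80$ for such a shape, but only up to $K=9$ for the square.

The second theorem uses two constants of the noise. Let $J(t)=\int(\partial_tf_t)^2/f_t$ be the Fisher information, which is continuous and positive. Put
$$
\sigma_*^2=\max_{0\le t\le255}\frac1{J(t)},\qquad \Gamma=\sup_T\frac{\mathbb E\operatorname{Var}(T\mid Y)}{\mathcal I(T;Y)}.
$$
Here $T$ is a nonconstant random variable with finitely many values in $[0,255]$, $Y$ has conditional density $f_T$, and $\mathcal I$ is mutual information. Logarithms are natural. The total variation distance between $f_s$ and $f_t$ is at least $c|s-t|$, so Pinsker's inequality gives $\Gamma<\infty$.

For $K=K(d)$, write $R_L(K)\simeq a_L$ if $\limsup_{L\to\infty}|R_L(K)/a_L-1|$ tends to $0$ as $d\to\infty$.

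**Theorem 2.** *Let $q=2$ and let $\mathcal N$ be a square of side $d\ge3$.*

*(a) If $K\le d$ and $p=0$, then*
$$
\sigma^2K\le\liminf_{L\to\infty}L^2R_L(K)\le\limsup_{L\to\infty}L^2R_L(K)\le\sigma^2(K+8\log K).
$$

*(b) If $d<K=o(d^2)$, then for every $p\in[0,1)$,*
$$
R_L(K)\simeq\frac{2\sigma_*^2\log K}{dL}.
$$

*(c) If $\log K=o(d^2)$ and $\log K/\log d\to\infty$, then for every $p\in[0,1)$,*
$$
R_L(K)\simeq\frac{\Gamma\log K}{d^2}.
$$
*When $p=0$, we have $\sigma_*=\sigma$ and $\Gamma=2\sigma^2$, and the second condition in (c) may be replaced by $K\ge2d^2$.*

For example, let the noise be Gaussian and $d$ large. At $K=d$ the total squared error is about $\sigma^2d$, as for the oracle. One more patch raises it to about $2\sigma^2(L/d)\log d$.

The proofs rest on the general lemmas of the next two subsections.

### 2.3. Scenes with Few Patches

The ring $A=\mathbb R[x_1^{\pm1},\dots,x_q^{\pm1}]$ acts on functions by $(x^bu)(i)=u(i+b)$. A function $z$ annihilated by an ideal $\mathfrak a$ defines the linear form $g\mapsto(gz)(0)$ on $A/\mathfrak a$. The value of this form at $x^i$ is $z(i)$.

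Call the set of patches of a scene its *dictionary*. For a dictionary $\mathcal D$ with at most $K$ elements, let $F_{\mathcal D}$ be the space of polynomials $g=\sum_{b\in\mathcal N}g_bx^b$ such that $\sum_b g_bz_b$ is the same for all $z\in\mathcal D$. As in [12],
$$
\dim F_{\mathcal D}\ge|\mathcal N|-K+1,\qquad g(u-u')=0\quad(g\in F_{\mathcal D}),\tag{1}
$$
whenever $u$ and $u'$ have dictionary $\mathcal D$.

**Lemma 1.** *Let $V_L\subset\mathbb R^I$ be the linear span of the restrictions of the scenes in $\mathcal U_K$. If $K\le w_{k+1}$, then $\dim V_L=O(L^k)$.*

The proof uses standard facts on Hilbert functions and valuations [20, Chapters VI–VII]. Passing from valuations to homomorphisms of $\mathbb Z^q$ is a familiar device from Bieri and Groves [2].

*Proof.* A scene in $\mathcal U_K$ takes at most $K$ values. It is a linear combination of the indicators of its level sets, which also belong to $\mathcal U_K$. There are finitely many binary dictionaries. It therefore suffices to bound the span of the differences of scenes with one dictionary $\mathcal D$.

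Let $\mathfrak a$ be the ideal generated by $F_{\mathcal D}$. If $\mathfrak a=A$, the differences vanish. Otherwise, let $r$ be the Krull dimension of $A/\mathfrak a$. By (1), the restricted differences span a space of dimension at most that of the span of $\{x^i:i\in I\}$ in $A/\mathfrak a$. These monomials have degree at most $qL$, so Hilbert's theorem bounds this dimension by $O(L^r)$. We must show that $r\le k$.

Suppose $r\ge k+1$. Choose a prime $\mathfrak p\supset\mathfrak a$ such that the fraction field $E$ of $A/\mathfrak p$ has transcendence degree $r$. After renumbering, $x_1,\dots,x_r$ are algebraically independent in $E$, and $E$ is a finite extension of $\mathbb R(x_1,\dots,x_r)$.

The lexicographic valuation of this subfield is trivial on $\mathbb R$ and has value group $\mathbb Z^r$. It extends to a valuation $\nu$ of $E$ whose value group contains $\mathbb Z^r$ with finite index. Hence $\pi(b)=\nu(x^b)$ maps $\mathbb Z^q$ onto a free abelian group of rank $r$.

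Elements with different valuations are linearly independent over $\mathbb R$. The monomials $x^b$, $b\in\mathcal N$, thus span a subspace of $E$ of dimension at least $w_r\ge K$. But $F_{\mathcal D}$ vanishes in $E$, so this dimension is at most $K-1$, a contradiction. $\square$

For the constants we need a finer count. Let $\mathcal C_K$ be the set of *labelings* $c:\mathbb Z^q\to\{1,\dots,K\}$ with at most $K$ patches, and let $M_L$ be the number of their restrictions to $I$. The elements of $\mathcal U_K$ are exactly the functions $\psi\circ c$ with $c\in\mathcal C_K$ and $\psi:\{1,\dots,K\}\to[0,255]$.

We use two published results on colorings of $\mathbb Z^2$ with finitely many colors.

* A coloring with at most $d^2/2$ different $d\times d$ patches has a nonzero period [6, Theorem 1.2].
* If every element of a closed, shift-invariant set of colorings has a nonzero period, then some finite set of nonzero vectors contains a period of each element [8, Corollary 2].

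**Lemma 2.** *Let $q=2$ and let $\mathcal N$ be a square of side $d\ge3$. Below, $C$ depends only on $d$ and $K$.*

*(a) If $K\le d$, every scene in $\mathcal U_K$ has a period lattice of index at most $K$.*

*(b) If $K\le d^2/2$, a finite set $\Pi\subset\mathbb Z^2\setminus\{0\}$ contains a period of every element of $\mathcal C_K$. Moreover, $M_L\le CK^{L/(d-m)}$, where $m=\lceil K/d\rceil$.*

*(c) For every $K$, we have $M_L\le CK^{\lceil L/d\rceil^2}$.*

*Proof.* Part (a) is classical, and we recall the argument. Let $P(n)$ count the $n\times n$ patches of a nonconstant scene. Since $P(1)\ge2$ and $P(d)\le d$, we have $P(n)=P(n+1)$ for some $n<d$. Each $n\times n$ patch then extends uniquely toward each corner, and hence determines the whole scene. Two positions carry the same such patch exactly when they differ by a period, so the index is $P(n)\le K$.

For (c), choose the dictionary and cover $I$ by $\lceil L/d\rceil^2$ windows.

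For (b), the set $\mathcal C_K$ is closed and shift-invariant, so the two quoted results give $\Pi$. Fix $h\in\Pi$ and a dictionary $\mathcal D$. We count the labelings with this period and this dictionary. After a reflection, $h$ is a positive multiple of a primitive vector $h_0$ with nonnegative coordinates.

Let $\phi$ be a greatest common divisor in $A$ of $x^h-1$ and the elements of $F_{\mathcal D}$. As $\phi$ divides $x^h-1$, up to a unit it has the form
$$
\phi=\sum_{l=0}^n\phi_lx^{lh_0},\qquad\phi_0\phi_n\ne0.
$$
Write $nh_0=(a,b)$. The multiples of $\phi$ supported in $\mathcal N$ form a space of dimension $(d-a)_+(d-b)_+$. This space contains $F_{\mathcal D}$. By (1), $\max(a,b)\le(K-1)/d$, and therefore
$$
\max(a,b)\le m-1.\tag{2}
$$

The polynomials $(x^h-1)/\phi$ and $g/\phi$, $g\in F_{\mathcal D}$, have no common factor. Since there are two variables, they generate an ideal of finite codimension. This ideal annihilates $\phi(c-c')$ for any two of our labelings. Thus the functions $\phi c$ lie in a finite-dimensional affine space, and are determined by their values at a fixed finite set of pixels. Those values range over a finite set, so only finitely many functions $\phi c$ occur.

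Fix $\phi c$. Then $n$ consecutive values of $c$ on a line $i+\mathbb Zh_0$ determine $c$ on the whole line. For $i\in I$, the real line $i+\mathbb Rh_0$ meets the antidiagonal at a point $z_t=(t,L-1-t)$ with $0\le t\le L-1$. By (2), the square $z_t+[0,m-1]^2$ contains $n$ consecutive points of $i+\mathbb Zh_0$.

For an integer $t_0$, one $d\times d$ window covers the lattice points of all these squares with $t_0\le t\le t_0+d-m$. Hence $c|_I$ is determined by the patches in $\lceil L/(d-m)\rceil$ fixed windows. Each patch has at most $K$ possibilities. $\square$

The next lemma supplies the motifs for our sharp lower bounds.

**Lemma 3.** *Let $k\in\{1,2\}$ and $0<\epsilon<1/4$. There is $\gamma>0$ such that, for large $\ell$ and $1\le n\le e^{\gamma\ell^k}$, there are $n$ nonnegative unit vectors supported in $\{0,\dots,\ell-1\}^k$ with the following properties. Their entries are at most $C_\epsilon\ell^{-k/2}$. Two translates have inner product at most $\epsilon$, unless both the vector and the shift are the same.*

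*Proof.* Form $n$ random subsets of the cube by including each site independently with probability $\alpha=\epsilon/4$. Each set has expected size $\alpha\ell^k$. Each intersection to be considered has expected size at most $\alpha^2\ell^k$.

Each of these sizes depends on at most $2\ell^k$ bits, and changes by at most $2$ when one bit changes. There are at most $n+n^2(2\ell)^k$ sizes to control. By the bounded differences inequality and a union bound, for small $\gamma$ there is an outcome in which every set has at least $\alpha\ell^k/2$ points and every intersection has at most $2\alpha^2\ell^k$. Take the normalized indicators of these sets. $\square$

### 2.4. Bounds for Bayes Risks

Write $v^{(i)}$ for the noisy image with pixel $i$ deleted. The first step below is the standard comparison of entropy with erasure entropy; see [18].

**Lemma 4.** *Let $q=2$, and let $u$ be random with finitely many values in $\mathcal U_K$. Then*
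$$
\sum_{i\in I}\mathcal I\big(u(i);v(i)\mid v^{(i)}\big)\le\log M_L+\frac K2\log\Big(1+\frac{255^2L^2}{\sigma^2}\Big).
$$

*Proof.* With $\mathcal H$ denoting differential entropy, the $i$th term is $\mathcal H(v(i)\mid v^{(i)})-\mathcal H(v(i)\mid u(i))$. Since conditioning reduces entropy, the chain rule bounds the sum by $\mathcal H(v)-\mathcal H(v\mid u)=\mathcal I(u;v)$.

Choose a labeling $c$ for each $u$. Then $\mathcal I(u;v)\le\log M_L+\mathcal I(u;v\mid c|_I)$. Given $c|_I$, the vector $u|_I$ lies in a subspace of dimension at most $K$ and has norm at most $255L$. Impulses cannot increase information, so the Gaussian capacity bound applies to the last term. $\square$

**Lemma 5.** *Let $T$ have finitely many values in $[0,255]$ and mean $\mu$, and let $Y$ have conditional density $f_T$. Then*
$$
\operatorname{Var}T\le2\sigma_*^2\,\mathcal I(T;Y)+C\,\mathbb E|T-\mu|^3,
$$
*where $C$ depends only on $\sigma$ and $p$.*

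*Proof.* In terms of Kullback–Leibler divergence,
$$
\mathcal I(T;Y)=\mathbb E\,\mathrm{KL}(f_T\|f_\mu)-\mathrm{KL}(\mathbb Ef_T\|f_\mu).
$$
For $t,\mu\in[0,255]$ and $l\le3$, we have $|\partial_t^lf_t|\le C(1+|y|)^lf_t$ and $f_t/f_\mu\le e^{C(1+|y|)}$. The densities have Gaussian tails, so the following Taylor estimates are uniform.

First, $\mathrm{KL}(f_t\|f_\mu)\ge\frac12J(\mu)(t-\mu)^2-C|t-\mu|^3$. Second, the linear term of $\mathbb Ef_T-f_\mu$ vanishes, which gives
$$
\mathrm{KL}(\mathbb Ef_T\|f_\mu)\le\int\frac{(\mathbb Ef_T-f_\mu)^2}{f_\mu}\le C(\operatorname{Var}T)^2\le255\,C\,\mathbb E|T-\mu|^3.
$$
Combine these estimates with $J(\mu)\ge\sigma_*^{-2}$. $\square$

The last lemma is a version of the single-spike bound of [7]. For related results on nearly orthogonal priors, see [16].

**Lemma 6.** *Fix $0<\epsilon<1/4$. Let $\theta_1,\dots,\theta_N$ be unit vectors with $0\le\langle\theta_j,\theta_l\rangle\le\epsilon$ for $j\ne l$, and put $\lambda^2=2(1-2\epsilon)\log N$. Let $Z$ be uniform on $\{1,\dots,N\}$ and let $\zeta$ be an independent standard Gaussian vector. For $N\ge N_0(\epsilon)$, the Bayes risk of estimating $\lambda\theta_Z$ from $\lambda\theta_Z+\zeta$ is at least $(1-2\epsilon)\lambda^2$.*

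*Proof.* Put $\zeta_j=\langle\zeta,\theta_j\rangle$. The posterior probability of the true index is at most
$$
\exp\big(\lambda^2+\lambda\zeta_Z-\lambda\max_j\zeta_j\big).
$$
By Slepian's inequality, $\max_j\zeta_j$ stochastically dominates $\sqrt\epsilon\,g_0+\sqrt{1-\epsilon}\max_{1\le j\le N}g_j$, with independent standard Gaussian $g_j$. The latter variable is $(1+o(1))\sqrt{2(1-\epsilon)\log N}$ in probability. Since $\zeta_Z$ is standard Gaussian, the posterior probability tends to zero in probability, uniformly over the vectors.

Draw $Z'$ from the posterior. Then $\mathbb P(Z'\ne Z)\to1$, and the Bayes risk equals
$$
\tfrac12\lambda^2\,\mathbb E\|\theta_Z-\theta_{Z'}\|^2\ge(1-\epsilon)\lambda^2\,\mathbb P(Z'\ne Z).\qquad\square
$$

### 2.5. Proofs of Theorems 1 and 2

Put
$$
\tilde v=\frac{v-255p/2}{1-p},\qquad\xi=\tilde v-u.
$$
For each $u$, the variables $\xi(i)$ are independent and centered, with uniformly bounded fourth moments.

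*Proof of Theorem 1.* Let $Q$ be the orthogonal projection onto $V_L$. For $u\in\mathcal U_K$, Lemma 1 gives
$$
\mathbb E\|Q\tilde v-u\|^2=\mathbb E\|Q\xi\|^2\le C\dim V_L=O(L^k).\tag{3}
$$
This is the upper bound.

For the lower bound we may take $p=0$, because an observer can add impulses to the data. Consider two equally likely signals at squared distance $\Delta\le2$. The best test between them errs with probability at least $\Phi(-1/\sigma)$, where $\Phi$ is the standard normal distribution function. Their Bayes risk is therefore at least
$$
\tfrac14\Phi(-1/\sigma)\,\Delta.\tag{4}
$$
If $k=0$, apply (4) to the constant scenes $0$ and $L^{-q/2}$.

If $k\ge1$, choose $\pi$ attaining $w_k$ and an integer $m>1+\operatorname{diam}_\infty\pi(\mathcal N)$. With $e_1$ the first coordinate vector, define for $\omega\in\{0,1\}^{\mathbb Z^k}$
$$
S_\omega=\{mz+\omega_ze_1:z\in\mathbb Z^k\},\qquad u_\omega(i)=L^{(k-q)/2}\,\mathbf 1_{S_\omega}(\pi(i)).
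$$
A translate of $\pi(\mathcal N)$ contains at most one point of $S_\omega$. Hence $u_\omega$ has at most $w_k+1\le K$ patches. Since $\pi$ is surjective and $m^k>w_k$, all $w_k+1$ patches occur in every sufficiently large cube. This justifies the remark following the theorem.

Let $n(y)=|I\cap\pi^{-1}(y)|$. As $\pi$ is injective on the span of some $k$ coordinate vectors, $n(y)\le L^{q-k}$. Changing $\omega_z$ moves $u_\omega|_I$ by the squared distance
$$
\Delta_z=L^{k-q}\big(n(mz)+n(mz+e_1)\big)\le2.
$$
Different bits affect disjoint sets of pixels, so for independent uniform bits the bounds (4) add. Finally,
$$
\sum_z\Delta_z\ge L^{k-q}\,|I\cap m\mathbb Z^q|\ge m^{-q}L^k.
$$
Dividing by $|I|=L^q$ completes the proof. $\square$

*Proof of Theorem 2(a).* By the Hermite normal form, $\mathbb Z^2$ has $\sum_{a\le K}a\lfloor K/a\rfloor\le K^2$ sublattices of index at most $K$. By Lemma 2(a), $u|_I$ thus lies in one of at most $K^2$ known subspaces, each of dimension at most $K$.

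Given $M$ subspaces and Gaussian noise, Leung and Barron [14] construct a mixture of the orthogonal projections whose risk exceeds that of the best projection by at most $4\sigma^2\log M$. This gives the upper bound.

For the lower bound, take scenes that are constant on columns and have horizontal period $K$. They have $K$ free means in $[0,255]$. The minimax risk of estimating such a mean from $n$ observations is $(1+o(1))\sigma^2/n$. Under a product of least favorable priors, each mean contributes $\sigma^2+o(1)$ to the total error. $\square$

*Proof of the upper bounds in Theorem 2(b) and (c).* The set of restrictions $\mathcal U_K|_I$ is compact, the model is continuous in total variation, and estimates may be confined to $[0,255]^I$. By the minimax theorem [19], it suffices to bound the Bayes risk uniformly over finitely supported priors.

Apply the definition of $\Gamma$ conditionally on $v^{(i)}$. It gives
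$$
\mathbb E\operatorname{Var}(u(i)\mid v)\le\Gamma\,\mathcal I\big(u(i);v(i)\mid v^{(i)}\big).
$$
By Lemmas 4 and 2(c), for all $d$ and $K$,
$$
\limsup_{L\to\infty}R_L(K)\le\frac{\Gamma\log K}{d^2}.\tag{5}
$$

Suppose $p=0$, and let $\mathrm{mmse}(s)$ be the Bayes risk for $T$ in Gaussian noise of variance $1/s$. This function is nonincreasing, and $\mathcal I(T;Y)=\frac12\int_0^{\sigma^{-2}}\mathrm{mmse}(s)\,ds$ by [9]. Hence $\Gamma\le2\sigma^2$. Equality follows from (5) and the Gaussian lower bound proved below.

Now let $p$ be arbitrary and $K\le d^2/2$. Put $\mu_i=\mathbb E(u(i)\mid v^{(i)})$. We claim that, uniformly over the prior,
$$
\sum_{i\in I}\mathbb E|u(i)-\mu_i|^3=O(\sqrt L).\tag{6}
$$

Let $\rho_i$ be the distance in the supremum norm from $i$ to the nearest corner of $I$. After a symmetry of the square, the pixels of $i+[-\rho_i,\rho_i]\times[0,\rho_i]$ lie in $I$. Choose the signs of the vectors in $\Pi$ so that the last nonzero coordinate of each is positive. For nonempty $S\subset\Pi$, the sum $h_S=\sum_{h\in S}h$ is then nonzero and has nonnegative second coordinate.

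Every $u\in\mathcal U_K$ is annihilated by $\prod_{h\in\Pi}(1-x^{lh})$ for each $l\ge1$. That is,
$$
u(i)=\sum_{\emptyset\ne S\subset\Pi}(-1)^{|S|+1}u(i+lh_S).
$$
For $1\le l\le r_i:=\lfloor\rho_i/\sum_{h\in\Pi}\|h\|_\infty\rfloor$, all pixels on the right lie in $I\setminus\{i\}$. Replace $u$ by $\tilde v$ there and average over $l$, obtaining a predictor $\check u(i)$. If $r_i=0$, set $\check u(i)=0$.

When $r_i\ge1$, the error is a sum of boundedly many averages, each of $r_i$ independent centered variables. The fourth moment bound therefore gives, in all cases,
$$
\mathbb E|\check u(i)-u(i)|^3\le C(1+\rho_i)^{-3/2}.
$$
Since $\check u(i)$ depends only on $v^{(i)}$, Jensen's inequality and the triangle inequality give $\mathbb E|u(i)-\mu_i|^3\le8\,\mathbb E|u(i)-\check u(i)|^3$. There are $O(1+\rho)$ pixels with $\rho_i=\rho$, and (6) follows.

The Bayes risk is at most $\sum_i\mathbb E\operatorname{Var}(u(i)\mid v^{(i)})$. Apply Lemma 5 conditionally on $v^{(i)}$, and then use Lemma 4, Lemma 2(b) and (6). We obtain
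$$
\limsup_{L\to\infty}L\,R_L(K)\le\frac{2\sigma_*^2\log K}{d-\lceil K/d\rceil}.
$$
For $K=o(d^2)$ this is the required bound. $\square$

*Proof of the lower bounds in Theorem 2(b) and (c).* Fix $0<\epsilon<1/4$ and let $d$ be large. In each case we let $L\to\infty$, then $d\to\infty$, then $\epsilon\to0$.

*Step 1: a random arrangement of motifs.* Take $k=1$ for (b), and $k=2$ for (c) with $p=0$. Put $\ell=\lfloor\epsilon d\rfloor$. If $K\ge2d^k$, take
$$
n=\big\lfloor(K-1)/(d+\ell)^k\big\rfloor\ge1
$$
motifs from Lemma 3. This is possible because $\log K=o(d^k)$. In the remaining case, where $k=1$ and $d<K<2d$, take $n=1$ and use the indicator of one site.

Divide $\mathbb Z^k$ into cells of side $d+2\ell$. Independently in each cell, place a uniformly chosen motif, shifted from the corner by a uniform vector in $\{0,\dots,\ell-1\}^k$. Call the resulting function $\theta$.

A window of side $d$ meets at most one placed motif. Hence $\theta$ has at most $1+n(d+\ell)^k\le K$ patches, or $d+1\le K$ patches in the one-site case. Each cell has $N=n\ell^k$ possible contents $\theta_1,\dots,\theta_N$, and these satisfy the hypothesis of Lemma 6. Also $c_\epsilon K\le N\le K$, so $\log N\sim\log K$. Let $\lambda$ be as in that lemma.

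*Step 2: part (c) for Gaussian noise.* Take $u=\sigma\lambda\theta$. Its values are nonnegative and $O_\epsilon(\sqrt{\log K}/d)=o(1)$, so $u\in\mathcal U_K$. The cells are independent, and Lemma 6 yields
$$
\liminf_{L\to\infty}R_L(K)\ge\frac{2\sigma^2(1-2\epsilon)^2\log N}{(d+2\ell)^2}.
$$

*Step 3: part (b).* Fix $t\in(0,255)$ and take
$$
u(i_1,i_2)=t+\frac{\lambda\,\theta(i_1)}{\sqrt{LJ(t)}}.
$$
This belongs to $\mathcal U_K$ for large $L$. A cell now corresponds to a vertical band, with $L$ observations in each column.

In one band, let $\Lambda_j$ be the likelihood ratio of the $j$th alternative against the constant image $t$. Under the latter, Taylor's formula and the central limit theorem give the joint convergence in law
$$
\log\Lambda_j\longrightarrow\lambda\langle\zeta,\theta_j\rangle-\lambda^2/2,\qquad1\le j\le N.
$$
The Bayes risk in the band is
$$
\frac1{J(t)}\,\mathbb E_t\min_a\frac1N\sum_{j=1}^N\Lambda_j\|a-\lambda\theta_j\|^2.
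$$
The minimum is a continuous function of $(\Lambda_j)$ with at most linear growth. The $\Lambda_j$ are uniformly integrable, because they are nonnegative and they and their limits have mean one. The band risk therefore converges to $1/J(t)$ times the risk in Lemma 6. Adding over the complete bands gives
$$
\liminf_{L\to\infty}L\,R_L(K)\ge\frac{2(1-2\epsilon)^2\log N}{J(t)(d+2\ell)}.
$$
Taking the supremum over $t$ proves (b).

*Step 4: part (c) for mixed noise.* Fix $(T,Y)$ as in the definition of $\Gamma$. This time put
$$
s=\Big\lfloor\frac{(1-\epsilon)\log K}{\mathcal I(T;Y)}\Big\rfloor,\qquad\ell=\lceil\sqrt s\,\rceil,\qquad n=\Big\lfloor\frac{K-1}{(d+\ell)^2}\Big\rfloor.
$$
The hypotheses give $\ell=o(d)$ and $\log n\sim\log K$.

Draw a codebook $\mathcal B$ of $n$ words of length $s$, with independent letters distributed as $T$. Independently in each cell of side $d+\ell$, write a uniformly chosen word on $s$ fixed pixels of the corner $\ell\times\ell$ square. Put $0$ elsewhere. As in Step 1, the scene belongs to $\mathcal U_K$.

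Let $X$ be the word in one cell and $\mathbf Y$ its noisy version. Fix a letter position $l$ and put $W=(X_l,\mathbf Y)$. Under the law averaged over $\mathcal B$, let $\iota=\log(dP_{W\mid X}/dP_W)$. The soft covering inequality (see [5]) states that, for every $\tau$,
$$
\mathbb E\,\|P_{W\mid\mathcal B}-P_W\|_{TV}\le\mathbb P(\iota>\tau)+\tfrac12\sqrt{e^\tau/n}.
$$
Indeed, $dP_{W\mid\mathcal B}/dP_W$ is an average of $n$ independent likelihood ratios. One truncates each at $e^\tau$ and bounds the variance of the truncated average by $e^\tau/n$.

Here $\iota$ is a bounded term plus a sum of $s-1$ independent, identically distributed variables of mean $\mathcal I(T;Y)$. With $\tau=(1-\epsilon/2)\log K$, both terms on the right tend to zero.

The loss is bounded, so the Bayes risk for $X_l$ given $\mathbf Y$ and $\mathcal B$, averaged over $\mathcal B$, tends to $\mathbb E\operatorname{Var}(T\mid Y)$. By symmetry this average does not depend on $l$. Some fixed codebook therefore gives
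$$
\liminf_{L\to\infty}R_L(K)\ge\frac{s\,\big(\mathbb E\operatorname{Var}(T\mid Y)-o(1)\big)}{(d+\ell)^2}.
$$
Take the limits in $d$ and $\epsilon$, and then the supremum over $T$. $\square$

## 3. A Means Filter with Estimated Similarity

The rate in Theorem 1 is also attained by averaging over estimated similarity classes. For each labeling $c\in\mathcal C_K$, replace $\tilde v(i)$ by
$$
\frac{\sum_{j\in I}\mathbf 1_{\{c(j)=c(i)\}}\,\tilde v(j)}{\sum_{j\in I}\mathbf 1_{\{c(j)=c(i)\}}},
$$
clipped to $[0,255]$. Among these finitely many images, let $\hat u$ be one closest to $\tilde v$. Equivalently, $\hat u$ is a nearest point of $\mathcal U_K|_I$ to $\tilde v$. This filter does not require exact repetitions.

**Theorem 3.** *Let $K\le w_{k+1}$. Suppose that the patches of a scene $u$ can be divided into $K$ groups, each of diameter at most $\delta$ in the supremum norm. Then*
$$
\frac1{|I|}\mathbb E\|\hat u-u\|^2\le18K^2\delta^2+CL^{k-q},
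$$
*where $C$ does not depend on $u$, $\delta$ or $L$.*

*Proof.* The values of $u$ lie in $K$ intervals of length $\delta$. Call two values equivalent if they are joined by a chain of values of $u$ with steps at most $\delta$. A shortest chain has at most two points in each interval, so every equivalence class has diameter at most $2K\delta$.

Replace each value by the midpoint of the range of its class. The resulting scene $u'$ satisfies $|u'-u|\le K\delta$. Patches in the same group become equal, so $u'\in\mathcal U_K$.

Since $\mathcal U_K|_I\subset V_L$, the image $\hat u$ is also a nearest point of $\mathcal U_K|_I$ to $Q\tilde v$. Hence
$$
\|\hat u-u'\|\le2\|Q\tilde v-u'\|\le2\|u-u'\|+2\|Q\xi\|.
$$
It follows that $\|\hat u-u\|^2\le18\|u-u'\|^2+8\|Q\xi\|^2$. As in (3), $\mathbb E\|Q\xi\|^2=O(L^k)$. $\square$

## 4. Conclusions and Further Work

The rate in the convergence theorems of [10] can be attained without an oracle precisely when the harmonic degree of similarity is guaranteed to be at least $1/w_1$. For square patches this threshold is $1/d$. Below it, the optimal rate deteriorates in steps determined by the lattice projections of the patch. For large square patches, the noise enters the leading constant through its Fisher information in the intermediate regime, and through $\Gamma$ in the last regime.

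Theorem 1 covers all parameters, but Theorem 2 leaves some constants undetermined. These include the range in which $K$ is comparable to $d^2$ and below $2d^2$. For $p>0$, they also include $K\le d$ and the range in which $K>d^2$ is polynomial in $d$.

Our filters are designed for statistical optimality, and we have not tested them numerically. A fast filter attaining the constants of Theorem 2 would be of interest. The hardest scenes in the intermediate regime have contrast of order $L^{-1/2}$, so quantized gray levels call for a separate analysis.
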